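\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{Order-Optimal Acceleration of the Shifted Power Method\\ on Large Gaussian Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extrapolation is known to improve the local rate of the shifted symmetric higher-order power method near a stable $Z$-eigenpair. We determine what it can achieve from a random start. The setting is a Gaussian symmetric tensor of order $m\ge3$ whose dimension tends to infinity while the number $k$ of tensor-vector products is held fixed. The benchmark is the threshold value of the Rayleigh quotient, which equals $2$ in our normalization and lies below the largest $Z$-eigenvalue. We run the one-step extrapolation of Pollock and Shroff with shift $2$, a Nesterov-type schedule, and restarts governed by a sufficiently small tolerance. We prove that it brings the Rayleigh quotient within $O(1/k)$ of the threshold and yields an approximate eigenpair with residual $O(1/k)$. The first of these rates is optimal up to a constant, since every method that makes $k$ products stays at distance $\Omega(1/k)$. Without extrapolation, and for any nonnegative shifts, the average distance over the first $k$ iterates is $\Omega(k^{-2/3})$.
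\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvectors of symmetric tensors give best rank-one approximations \cite{KR02}, recover the components of latent variable models \cite{AGHKT14}, and are the critical points of polynomial energies on the sphere \cite{ABC13}. A dense tensor of order $m$ in dimension $n$ has $n^m$ entries, so the cost of an iterative solver is essentially the number of times it multiplies the tensor by a vector.

Let $\A$ be a real symmetric tensor of order $m$ and dimension $n$. Contracting $m-1$ of its indices with $x\in\R^n$ gives the \emph{tensor-vector product} $\A x^{m-1}\in\R^n$. For a unit vector $x$, the Rayleigh quotient and the residual are
\[
\lambda(x)=\A x^m=\ip{x}{\A x^{m-1}},\qquad r(x)=\A x^{m-1}-\lambda(x)x .
\]
The pair $(\lambda(x),x)$ is a \emph{$Z$-eigenpair} if $r(x)=0$ \cite{Lim05,Qi05}. We study the iteration
\begin{equation}\label{eqn:iter}
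v_{k+1}=\A x_k^{m-1}+\alpha_kx_k,\qquad
u_{k+1}=(1-\gamma_k)v_{k+1}+\gamma_kv_k,\qquad
x_{k+1}=\frac{u_{k+1}}{\|u_{k+1}\|}.
\end{equation}
With $\gamma_k=0$ this is the shifted symmetric higher-order power method (S-SHOPM) of Kolda and Mayo, with a static \cite{KM11} or adaptive \cite{KM14} shift. With $\gamma_k\in(-1,0]$ it is the extrapolated method (ES-SHOPM) of Pollock and Shroff \cite{PS23}.

The analysis in \cite{PS23} is local. If S-SHOPM has linear rate $\rho<1$ at an eigenpair and the shift is large enough, the best constant parameter gives the rate $1-\sqrt{1-\rho}$. The experiments there also show dynamic extrapolation shortening the passage near an unstable eigenpair, and this preasymptotic behavior is left as an open question. We ask how much extrapolation gains in the preasymptotic regime, and whether any other use of the same number of products could gain more. We answer both questions for the standard random model.

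\begin{definition}\label{def:gauss}
A \emph{Gaussian tensor} is $\A=\sqrt{m/(m-1)}\,\Sym(\mathcal W)$, where $\mathcal W$ has $n^m$ independent $N(0,1/n)$ entries and $\Sym$ averages over permutations of the indices.
\end{definition}

Throughout, $m\ge3$ is fixed, the unit vector $x_0$ is independent of $\A$, and $n\to\infty$ with $k$ fixed. \emph{With high probability} means with probability tending to one in this limit.

\begin{remark}\label{rem:threshold}
Up to scale, $\A x^m$ is the Hamiltonian of the pure spherical $m$-spin model, and the value $\lambda=2$ is its threshold energy. The largest $Z$-eigenvalue is asymptotically greater than $2$ \cite{ABC13}, but dimension-free Lipschitz algorithms cannot pass the threshold \cite{HS21,HS23}. The bulk of the spectrum of $(m-1)\A x^{m-2}$ fills $[-2,2]$. Below the threshold, the Jacobian used in \cite{PS23} therefore has spectral radius greater than one, and the local theory does not apply. The shift $\alpha=2$ is the smallest one that makes the shifted bulk nonnegative.
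\end{remark}

Our main contribution is the first of the following three results. The other two show that its rate for the Rayleigh quotient cannot be improved, and cannot be obtained from nonnegative shifts alone. Each holds for Gaussian tensors with high probability, with constants independent of $k$ and $n$.
\begin{enumerate}
\item ES-SHOPM with $\alpha=2$ and the restarted schedule of algorithm \ref{alg:res}, for a sufficiently small fixed tolerance, satisfies $2-\lambda(x_k)=O(1/k)$. After $O(1/\varepsilon)$ products it yields a unit vector $y$ with $\lambda(y)\ge2-\varepsilon$ and $\|r(y)\|\le\varepsilon$ (theorem \ref{thm:main}).
\item Any algorithm that accesses $\A$ only through $k$ products returns a unit vector with $\lambda\le2-\frac{m-2}{m(k+1)}+o(1)$ (theorem \ref{thm:all}).
\item S-SHOPM with arbitrary nonnegative shifts, static or adaptive, satisfies $\frac1k\sum_{t<k}(2-\lambda(x_t))=\Omega(k^{-2/3})$ (proposition \ref{prop:shift}).
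\end{enumerate}
Thus extrapolation improves the exponent of convergence to the best possible one. We do not claim that the residual bound is optimal.

For general nonconvex functions with Lipschitz first and third derivatives, accelerated methods reach gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-5/3})$ evaluations \cite{CDHS17}, and that exponent is sharp \cite{Zhou26}. Our schedule is of Nesterov's type \cite{Nes83}. Restarting on the accumulated squared step lengths comes from Li and Lin \cite{LL22}, and the proof of lemma \ref{lem:gain} adapts an idea of Marumo and Takeda \cite{MT22}. These worst-case analyses bound the gradient, but do not say what value of the objective is reached.

For Gaussian tensors, the threshold is reached by Subag's Hessian algorithm \cite{Subag21} and by incremental message passing \cite{AMS21}, both of which are designed around the model (see remark \ref{rem:amp}). Cugliandolo and Kurchan \cite{CK93} predicted that local dynamics reach it as well. Sellke \cite{Sellke23} proved this for low-temperature Langevin dynamics, by an argument that uses the noise. For gradient flow with $m=3$, Folena and Zamponi \cite{FZ23} conjectured the exponent $2/3$ on numerical evidence. Benning and D\"oring \cite{BD26} showed that gradient span methods, including momentum methods, have deterministic limits as $n\to\infty$. We know of no earlier proof that such a momentum method reaches the threshold, at any rate.

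The difficulty is to show that a noiseless iteration cannot linger near an unstable point. In the large-dimensional limit, each product is a new random direction plus a combination of past iterates. Extrapolation subtracts past iterates, and we show that with our parameters it never subtracts more than the product supplies. The coefficients of the iterates are then sums of nonnegative weights over lattice paths, and they are bounded because the iterates are unit vectors. If the iteration moved too slowly, one family of paths would already violate this bound.

Section \ref{sec:bg} sets up the limit and its path formulation. Section \ref{sec:extrap} states the algorithm and proves the main result, theorem \ref{thm:main}. Section \ref{sec:lower} contains the two lower bounds.

\section{Background theory}\label{sec:bg}

We write $d=m-1$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. The same holds for constants implied by $O(\cdot)$ from here on. The space of symmetric $d$-tensors over $V$, with the Frobenius inner product, is $\Sym^d(V)$.

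\subsection{The limit model}\label{subsec:limit}

The following construction is a tensor version of the tree description of iterative algorithms in \cite{JP24}. Define nested finite-dimensional Euclidean spaces by $\Hs_{-1}=\{0\}$, $\Hs_0=\spn\{x_0\}$ and
\[
\Hs_{j+1}=\Hs_j\oplus U\big(\Sym^d(\Hs_j)\ominus\Sym^d(\Hs_{j-1})\big),
\]
where $U$ identifies its argument with a new isometric copy. Let $\Hs=\bigcup_j\Hs_j$, so that $U$ is an isometry from $\Sym^d(\Hs)$ onto $x_0^\perp$. The \emph{limit model} is the form $\lambda$ on $\Hs$, with tensor-vector product $F$, given by
\[
h(x)=d^{-1/2}Ux^{\otimes d},\qquad \lambda(x)=m\ip{x}{h(x)},\qquad F(x)=\nabla\lambda(x)/m .
\]
We have $\ip{h(x)}{h(y)}=\ip xy^d/d$ and $h(x)\perp x_0$. Differentiating $\ip{x}{h(x)}$ in each of its two arguments shows that
\begin{equation}\label{eqn:memory}
x=R_{-1}x_0+\sum_{i\ge0}R_ih(z_i)\quad\Longrightarrow\quad
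F(x)=h(x)+\sum_{i\ge0}R_i\ip{x}{z_i}^{d-1}z_i .
\end{equation}

\subsection{Reduction of Gaussian tensors to the limit model}\label{subsec:reduction}

We use Gaussian conditioning, as in \cite{Bol14,BD26}. For $\tau\in\Sym^d(\R^n)$, let $\A\tau\in\R^n$ be the contraction of $\A$ with $\tau$. Given nested subspaces indexed by $j$, let $\Pi_j$ be the orthogonal projection onto the $j$th one, and let $\pi_j=\Pi_j-\Pi_{j-1}$. The symbol $o(1)$ denotes a quantity that tends to zero in probability.

\begin{lemma}\label{lem:gauss}
Let $\A$ be a Gaussian tensor, and let $\{0\}=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_k$ be random subspaces of $\R^n$ with dimensions bounded independently of $n$. Suppose that $V_j$ contains $\A\Sym^d(V_{j-1})$. Suppose also that $V_j$ is determined by an independent seed, the earlier subspaces, and the values $\A\tau$ for $\tau\in\Sym^d(V_{j-1})$. Let $B_j$ be the restriction of $\sqrt d\,(I-\Pi_j)\A$ to $E_j=\Sym^d(V_j)\ominus\Sym^d(V_{j-1})$. Then $B_j^*B_j=I+o(1)$, and uniformly over the unit ball of $V_k$,
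\begin{equation}\label{eqn:layers}
\A x^m=\frac m{\sqrt d}\sum_{j=0}^{k-1}\big\langle\pi_{j+1}x,\,B_j\big((\Pi_jx)^{\otimes d}-(\Pi_{j-1}x)^{\otimes d}\big)\big\rangle+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The tensor $\A$ is an isotropic Gaussian vector in $\Sym^m(\R^n)$, with variance $m/(dn)$ in each direction. Knowing $\A$ on $\Sym^d(V_{j-1})$ is the same as knowing its projection onto the span $Y_j$ of the symmetrized products with at most one factor outside $V_{j-1}$. These spaces increase, and each is determined by the earlier observations. By induction, conditionally on the data that determine $V_j$, the projection of $\A$ onto $Y_j^\perp$ is still isotropic Gaussian with the same variance.

For $\tau\in E_j$ and $y\perp V_j$, the tensor $\Sym(\tau\otimes y)$ lies in $Y_j^\perp$. Two such tensors have inner product $\ip\tau{\tau'}\ip y{y'}/m$. Hence $B_j$ has conditionally independent $N(0,1/n)$ entries, a bounded number of columns, and $n-\dim V_j$ rows. This gives $B_j^*B_j=I+o(1)$.

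Now expand $\A(\Pi_jx)^m-\A(\Pi_{j-1}x)^m$ in powers of $\pi_jx$. The terms of degree at least two involve only the projection of $\A$ onto $\Sym^m(V_j)\cap Y_j^\perp$. This space has bounded dimension, so these terms are uniformly $o(1)$. The linear term is $m\ip{\pi_jx}{\A(\Pi_{j-1}x)^d}$, which vanishes for $j=0$. For $j\ge1$, the vector $\A(\Pi_{j-2}x)^d\in V_{j-1}$ is orthogonal to $\pi_jx$ and may be subtracted. Summing over $j$ gives \eqref{eqn:layers}.
\end{proof}

Take in particular $V_0=\spn\{x_0\}$ and $V_{j+1}=V_j+\A\Sym^d(V_j)$. With high probability, $B_j(B_j^*B_j)^{-1/2}$ is an isometry from $E_j$ onto $V_{j+1}\ominus V_j$. Letting these maps play the role of $U$ identifies $V_{k+1}$ isometrically with $\Hs_{k+1}$. By \eqref{eqn:layers}, the form $\A x^m$ then converges to the limit form on this fixed finite-dimensional space, and so does its gradient. Since $\A x^d\in V_{k+1}$ for $x\in V_k$, we obtain
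\begin{equation}\label{eqn:approx}
\sup\{\|\A x^{d}-F(x)\|:x\in V_k,\ \|x\|\le1\}=o(1).
\end{equation}
The iterates $x_0,\dots,x_k$ of \eqref{eqn:iter} lie in $V_k$ for any choice of parameters.

\subsection{A bound on the Rayleigh quotient}

For a unit vector $x\in\Hs_k$, put $a_j=\|\Pi_jx\|^2$. Then $\|\pi_{j+1}h(x)\|^2=(a_j^d-a_{j-1}^d)/d$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:Phi}
|\lambda(x)|\le\Phi(a):=\frac m{\sqrt d}\sum_{j=0}^{k-1}\sqrt{(a_{j+1}-a_j)(a_j^d-a_{j-1}^d)} .
\end{equation}

\begin{lemma}\label{lem:Phi}
If $0=a_{-1}\le a_0\le\dots\le a_k=1$ and $0\le J\le k$, then
\[
2-\Phi(a)\ge\frac{m-2}{m}\cdot\frac{a_J^{m/2}}{J+1}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $a_0>0$. Let $\varphi(a)=a^{(m-2)/2}$, $\varphi_j=\varphi(a_j)$ and $I_j=[a_{j-1},a_j]$. Then $m\int_0^1\varphi=2$, and the arithmetic-geometric mean inequality gives
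\[
\Phi(a)=m\sum_{j=0}^{k-1}\Big(|I_{j+1}|\int_{I_j}\varphi^2\Big)^{1/2}
\le\frac m2\sum_{j=0}^k\int_{I_j}\Big(\varphi_{j-1}+\frac{\varphi^2}{\varphi_j}\Big).
\]
On $I_j$ we have
\[
2\varphi-\varphi_{j-1}-\frac{\varphi^2}{\varphi_j}
=\varphi\Big(1-\frac{\varphi_{j-1}}{\varphi_j}\Big)+(\varphi-\varphi_{j-1})\Big(1-\frac{\varphi}{\varphi_j}\Big),
\]
and the last term is nonnegative. Put $t_j=a_j^{m/2}$ and $\theta=(m-2)/m$. Using $1-z^\theta\ge\theta(1-z)$ on $[0,1]$, we find
\[
2-\Phi(a)\ge\sum_{j=0}^k(t_j-t_{j-1})\big(1-(t_{j-1}/t_j)^\theta\big)
\ge\frac\theta{t_J}\sum_{j=0}^J(t_j-t_{j-1})^2\ge\frac{\theta\,t_J}{J+1}.\qedhere
\]
\end{proof}

In particular, $|\lambda(x)|<2$ for every unit vector $x\in\Hs$. By Banach's theorem \cite{Ban38}, the norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments. Hence, on the unit ball of $\Hs$, we have $\|F\|\le2$, and all derivatives of $F$ are bounded by $C$.

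\subsection{Path formulation}\label{subsec:paths}

Suppose that unit vectors $x_0,x_1,\dots$ in $\Hs$ satisfy
\begin{equation}\label{eqn:general}
\zeta_{k+1}x_{k+1}=F(x_k)+\sigma_kx_k-\sum_{0\le i<k}N_{ki}x_i,\qquad \zeta_{k+1}>0,\quad\sigma_k\ge0 .
\end{equation}
We assume that all $N_{ki}$ vanish or that all $\sigma_k$ are positive. Set $\zeta_0=1$, $h_{-1}=x_0$, $h_i=h(x_i)$ for $i\ge0$, and
\[
Q_{ti}=\ip{x_t}{x_i}^{d-1},\qquad
\widetilde Q_{ti}=Q_{ti}-N_{ti}\,\frac{\zeta_{i+1}\cdots\zeta_t}{\sigma_{i+1}\cdots\sigma_{t-1}},
\]
with $\widetilde Q_{ti}=Q_{ti}$ when $N_{ti}=0$.

A \emph{path} on $[a,k]$ is a sequence of nonnegative integer heights at times $a,\dots,k$. Its step $t$, from time $t$ to time $t+1$, goes up by one, goes down by one, or is flat. Suppose that it starts and ends at height zero. Each up step $i$ is matched with the first later step $t$ that returns to the height at time $i$. We call $(i,t)$ an \emph{arc}, and a \emph{peak} if all steps strictly between $i$ and $t$ are flat. The weight of the path is the product of
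\begin{itemize}
\item $1/\zeta_{t+1}$ for every step $t$, and also $\sigma_t$ if that step is flat;
\item $\widetilde Q_{ti}$ for every peak $(i,t)$, and $Q_{ti}$ for every other arc.
\end{itemize}
Let $M(a,k)$ be the total weight of these paths, with $M(k,k)=1$. For $N=0$, this is a discrete form of the noncrossing expansion of the response function in \cite{GM05,BDG06}. The modified peak weight is what will accommodate extrapolation.

\begin{lemma}\label{lem:paths}
Let $R_{ki}=M(i+1,k)/\zeta_{i+1}$ for $-1\le i<k$. Then $x_k=\sum_{i=-1}^{k-1}R_{ki}h_i$. Suppose further that $\widetilde Q_{ti}\ge0$ whenever $t<k$ and $N_{ti}\ne0$. Then all path weights up to time $k$ are nonnegative. Moreover, for $j,t\le k$,
\begin{gather}
0\le R_{ti}\le\sqrt d,\qquad \ip{x_j}{x_t}\ge0,\qquad\lambda(x_t)\ge0,\label{eqn:pos}\\
\lambda(x_j)-\lambda(x_t)\ge m\ip{F(x_t)+2x_t}{x_j-x_t}.\label{eqn:convex}
\end{gather}
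\end{lemma}

\begin{proof}
The last step of a path on $[a,k+1]$ is flat or closes an arc $(t,k)$. Therefore
\[
\zeta_{k+1}M(a,k+1)=\sigma_kM(a,k)+\sum_{a\le t<k}(R_{kt}Q_{kt}-N_{kt})M(a,t).
\]
If the expansion of $x_k$ holds, then \eqref{eqn:memory} and \eqref{eqn:general} give
\[
\zeta_{k+1}x_{k+1}=h_k+\sigma_kx_k+\sum_{0\le t<k}(R_{kt}Q_{kt}-N_{kt})x_t .
\]
Comparing the two recursions proves the expansion by induction.

Suppose that the iterates before time $t$ have nonnegative inner products. Then so do $h_{-1},\dots,h_{t-1}$, and all path weights up to time $t$ are nonnegative. The expansion shows that the iterates up to time $t$ have nonnegative inner products, so the induction continues up to $t=k$. It also gives $\lambda(x_t)=m\ip{x_t}{h_t}\ge0$ and $1=\|x_t\|\ge R_{ti}\|h_i\|\ge R_{ti}/\sqrt d$.

For \eqref{eqn:convex}, let $s=x_j-x_t$. The function $y\mapsto\ip{x_t}{h(y)}=d^{-1}\sum_{i\ge0}R_{ti}\ip{x_i}y^d$ is convex on the segment from $x_t$ to $x_j$, and its gradient at $x_t$ is $F(x_t)-h_t$. Hence
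\[
\lambda(x_j)/m=\ip{x_t}{h_j}+\ip s{h_j}\ge\lambda(x_t)/m+\ip{F(x_t)}s+\ip s{h_j-h_t}.
\]
Finally, $\|h_j-h_t\|^2=\frac2d(1-\ip{x_j}{x_t}^d)\le\|s\|^2$, and $-\|s\|^2=\ip{2x_t}s$.
\end{proof}

\section{Extrapolation method}\label{sec:extrap}

We now specify the parameters. The iteration is divided into epochs, and in each epoch $\gamma_k$ moves from $0$ towards $-1$. Every step costs one tensor-vector product, which also supplies the Rayleigh quotient.

\begin{algorithm}[Restarted ES-SHOPM]\label{alg:res}
Given $\A$, a unit vector $x_0$ and a tolerance $\kappa>0$, set $k=0$ and repeat the following epoch. Every step is \eqref{eqn:iter} with $\alpha_k=2$.
\begin{enumerate}
\item Set $\Delta\gets2-\lambda(x_k)$, $j\gets0$ and $S\gets0$.
\item Take a step with $\gamma_k=-j/(j+2)$. Set $S\gets S+\|x_{k+1}-x_k\|^2$, $j\gets j+1$ and $k\gets k+1$.
\item If $S<\kappa^2\Delta$ and $\kappa\Delta j^2<1$, return to line 2.
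\item Take a closing step with $\gamma_k=0$, and set $k\gets k+1$.
\end{enumerate}
\end{algorithm}

We call $\Delta$ the \emph{gap} of the epoch, and the final value $\ell$ of $j$ its \emph{length}. An epoch has $\ell+1$ steps. A step with $\gamma_k=0$ is called \emph{plain}.

Until the end of the proof of theorem \ref{thm:main} we work in the limit model. There we allow an equality in either test of line 3 to be resolved either way. We assume $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(m)$ is small.

\subsection{Estimates within an epoch}\label{subsec:epoch}

When discussing one epoch, we number its iterates $x_0,\dots,x_{\ell+1}$ and write
\[
\lambda_j=\lambda(x_j),\quad r_j=r(x_j),\quad s_j=x_j-x_{j-1},\quad Z_j=\|u_j\|,\quad S_j=\sum_{i=1}^j\|s_i\|^2,
\]
with $s_0=r_{-1}=0$. We also put $b_j=j/(j+2)$, $\mu=2+\lambda_0=4-\Delta$ and $\eta=\kappa^2\Delta$. The restart rule gives
\begin{equation}\label{eqn:rule}
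S_{\ell-1}\le\eta,\qquad \ell\le(\kappa\Delta)^{-1/2}+1,\qquad \ell\sqrt\eta\le2\sqrt\kappa .
\end{equation}
For a plain step, $u_{j+1}=(2+\lambda_j)x_j+r_j$. So if $\lambda_j\ge0$, then
\begin{equation}\label{eqn:plain}
2\le Z_{j+1}\le4,\qquad \|r_j\|/Z_{j+1}\le\|s_{j+1}\|\le\|r_j\|/2 .
\end{equation}

\begin{lemma}\label{lem:epoch}
If $\lambda_0\ge0$, all steps of the epoch are well defined. If also $\ell\ge2$, then
\[
\sum_{j=0}^{\ell+1}\big(\|s_j\|^2+\|r_j\|^2\big)\le CS_{\ell-1},\qquad
|\lambda_j-\lambda_0|+|Z_j-\mu|\le C\eta\quad(1\le j\le\ell+1).
\]
\end{lemma}

\begin{proof}
Plain steps are well defined because $\lambda>-2$. Let $P_i$ be the projection onto $x_i^\perp$. Applied to step $i<\ell$, it gives
\begin{equation}\label{eqn:proj}
Z_{i+1}P_is_{i+1}=P_iu_{i+1}=(1+b_i)r_i-b_iP_ir_{i-1}+b_i(2+\lambda_{i-1})P_is_i .
\end{equation}
Since $\|F\|\le2$, we have $Z_{i+1}\le12$. Thus $\|r_i\|\le\frac12\|r_{i-1}\|+C(\|s_i\|+\|s_{i+1}\|)$.

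Suppose that $x_j$ has been computed, with $1\le j<\ell$, so that $S_j\le\eta$. Summing the squares of the last inequality over $i<j$, and using $\|r_j-r_{j-1}\|\le C\|s_j\|$, we get $\sum_{i\le j}\|r_i\|^2\le CS_j$. Taylor's formula gives $|\lambda_{i+1}-\lambda_i|\le C(\|r_i\|^2+\|s_{i+1}\|^2)$. Hence $|\lambda_i-\lambda_0|\le CS_j$ for $i\le j$. It follows that $\|P_ju_{j+1}\|^2\le CS_j$ and
\[
\ip{u_{j+1}}{x_j}=(1+b_j)(2+\lambda_j)-b_j\Big((2+\lambda_{j-1})\big(1-\tfrac12\|s_j\|^2\big)+\ip{r_{j-1}}{s_j}\Big)=\mu+O(S_j).
\]
As $\mu\ge2$, step $j$ is well defined, $Z_{j+1}=\mu+O(S_j)$, and $\|s_{j+1}\|^2\le CS_j$. The case $j=\ell-1$ bounds $s_\ell$, and therefore $r_\ell$ and $\lambda_\ell$. The two plain steps $j=0$ and $j=\ell$ are covered by \eqref{eqn:plain} and the identity $Z_{j+1}^2=(2+\lambda_j)^2+\|r_j\|^2$.
\end{proof}

\subsection{Positivity of the path weights}\label{subsec:positivity}

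The next result explains the choice of shift and schedule. For these parameters, the term subtracted by extrapolation cancels the weight of a peak to leading order, and the gap $\Delta$ leaves a positive remainder. We will use the elementary bound
\begin{equation}\label{eqn:Q}
Q_{ti}\ge\exp(-d\|x_t-x_i\|^2)\qquad\text{if }\|x_t-x_i\|\le1,
\end{equation}
which follows from $1-z/2\ge e^{-z}$ on $[0,1]$.

\begin{prop}\label{prop:pos}
In the limit model, algorithm \ref{alg:res} is well defined and has the form \eqref{eqn:general} with all $\sigma_k\ge1$. All conclusions of lemma \ref{lem:paths} hold at all times. In addition:
\begin{itemize}
\item[(a)] Within an epoch, $\zeta_1\cdots\zeta_{\ell+1}\le2^{\ell+2}(\ell+1)$.
\item[(b)] If steps $i<t$ lie in different epochs, then $\widetilde Q_{ti}=Q_{ti}$. If they lie in one epoch with gap $\Delta$, then $\widetilde Q_{ti}\ge\Delta Q_{ti}/32$.
\end{itemize}
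\end{prop}

\begin{proof}
We use induction over epochs, so $\lambda_0\ge0$ by \eqref{eqn:pos}. A plain step has the form \eqref{eqn:general} with $\zeta_{j+1}=Z_{j+1}\le4$, $\sigma_j=2$ and no subtracted terms. This settles the case $\ell=1$.

Let $\ell\ge2$ and $\omega_j=Z_j/4$. By lemma \ref{lem:epoch}, $\omega_j\le1-\Delta/4+C\eta\le1-\Delta/8$. For $0\le j<\ell$, the update reads
\[
(j+2)Z_{j+1}x_{j+1}=2(j+1)v_{j+1}-jv_j .
\]
Solving this recursion for $jv_j$ gives $jv_j=\sum_{i=1}^j2^{i-j+1}(i+1)\omega_ix_i$. Substitute this back and divide by $2(j+1)$. For $1\le j<\ell$, the result is \eqref{eqn:general} with
\[
\zeta_{j+1}=2\omega_{j+1}\frac{j+2}{j+1},\qquad\sigma_j=2-\omega_j,\qquad
N_{ji}=2^{i-j}\,\frac{i+1}{j+1}\,\omega_i\quad(1\le i<j),
\]
and no other subtracted terms. The formula for $\zeta_{j+1}$ also holds at $j=0$, so (a) follows by telescoping.

For $1\le i<j<\ell$, the same telescoping gives
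\[
N_{ji}\,\frac{\zeta_{i+1}\cdots\zeta_j}{\sigma_{i+1}\cdots\sigma_{j-1}}\le\omega_i\cdots\omega_j\le e^{-(j-i)\Delta/8}.
\]
On the other hand, $\|x_j-x_i\|^2\le(j-i)\eta\le1$ by \eqref{eqn:rule}. If $d\kappa^2\le1/16$, then \eqref{eqn:Q} gives $Q_{ji}\ge e^{-(j-i)\Delta/16}$. Hence
\[
\widetilde Q_{ji}\ge(1-e^{-\Delta/16})Q_{ji}\ge\Delta Q_{ji}/32>0 .
\]
So lemma \ref{lem:paths} applies up to the end of the epoch. All remaining pairs have $\widetilde Q=Q\ge0$, which proves (b).
\end{proof}

\subsection{Increase of the Rayleigh quotient}\label{subsec:gain}

Movement during an epoch forces the Rayleigh quotient to increase. Let
\[
y_j=(x_j+x_{j-1})/\|x_j+x_{j-1}\|
\]
be the normalized midpoint of two consecutive iterates.

\begin{lemma}\label{lem:gain}
Every epoch satisfies
\[
\lambda_{\ell+1}-\lambda_0\ge c\Big(\frac{S_\ell}\ell+\sum_{j=1}^{\ell+1}\|r(y_j)\|^2\Big).
\]
In particular, the gaps of successive epochs are nonincreasing.
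\end{lemma}

\begin{proof}
For a plain step, \eqref{eqn:convex} and \eqref{eqn:plain} give
\begin{equation}\label{eqn:plaingain}
\lambda_{j+1}-\lambda_j\ge\tfrac m2Z_{j+1}\|s_{j+1}\|^2,\qquad \|r(y_{j+1})\|\le C\|s_{j+1}\|\le C\|r_j\| .
\end{equation}
This proves the case $\ell=1$. Let $\ell\ge2$. We write $\simeq$ and $\gtrsim$ for relations that hold up to errors whose absolute values, summed over the epoch, are at most $C\sqrt\eta\,S_\ell$. Define
\[
p_j=r_j/\mu,\qquad q_j=s_{j+1}-p_j\quad(0\le j<\ell),\qquad w_j=q_{j-1}+p_j\quad(1\le j\le\ell),
\]
and set $w_0=0$ and $q_\ell=b_\ell w_\ell$. By lemma \ref{lem:epoch}, the squared norms in each of these sequences sum to at most $CS_\ell$.

We first check that $q_j$ is close to $b_jw_j$. For $j<\ell$, their difference is
\[
\xi_j=s_{j+1}-b_js_j-(1+b_j)p_j+b_jp_{j-1}.
\]
By \eqref{eqn:proj} and lemma \ref{lem:epoch}, $\|P_j\xi_j\|\le C\eta(\|s_j\|+\|s_{j+1}\|)$. The remaining component is
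\[
\ip{\xi_j}{x_j}=-\tfrac12\|s_{j+1}\|^2-\tfrac12b_j\|s_j\|^2+b_j\ip{p_{j-1}}{s_j}.
\]
Thus $\sum_j\|\xi_j\|^2\le C\eta S_\ell$. By the Cauchy--Schwarz inequality, we may interchange $q_j$ and $b_jw_j$ in the inner products below. In particular, we may replace $q_0$ by zero.

Put $g_j=2(\lambda_{j+1}-\lambda_j)/(m\mu)$. The trapezoidal rule on the chord from $x_j$ to $x_{j+1}$ has error $O(\|s_{j+1}\|^3)$. The radial parts of $F$ contribute $\ip{\lambda_jx_j+\lambda_{j+1}x_{j+1}}{s_{j+1}}=\frac12(\lambda_{j+1}-\lambda_j)\|s_{j+1}\|^2$, which obeys the same bound. So for $j<\ell$,
\begin{equation}\label{eqn:g}
g_j\simeq\ip{p_j+p_{j+1}}{s_{j+1}}=\|p_j\|^2-\|q_j\|^2+\ip{w_{j+1}}{s_{j+1}} .
\end{equation}
For the closing step, \eqref{eqn:plain} and \eqref{eqn:plaingain} give $g_\ell\gtrsim\|p_\ell\|^2$.

Adding \eqref{eqn:convex} to the same inequality with the two points exchanged yields
\[
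0\le\ip{F(x_j)-F(x_{j-1})+2s_j}{s_j}=\mu\ip{w_j}{s_j}+O(\eta\|s_j\|^2).
\]
Since $s_j=w_j-p_j+p_{j-1}$ and $\frac13\le b_j\le1$ for $1\le j\le\ell$, we deduce
\[
\ip{w_j}{s_j}\gtrsim b_j\ip{w_j}{s_j}\simeq b_j^{-1}\|q_j\|^2-\ip{q_j}{p_j}+b_j\ip{q_{j-1}}{p_{j-1}}+b_j\ip{p_j}{p_{j-1}} .
\]
Insert this in \eqref{eqn:g}, write $2\ip{p_j}{p_{j-1}}=\|p_j+p_{j-1}\|^2-\|p_j\|^2-\|p_{j-1}\|^2$, and sum. For $1\le j<\ell$, the coefficients of $\|p_j\|^2$ and $\|q_j\|^2$ are $1-(b_j+b_{j+1})/2$ and $b_j^{-1}-1$. Both are at least $1-b_{j+1}$. Therefore
\begin{align*}
\sum_{j=0}^\ell g_j\ge{}&\sum_{j=0}^{\ell-1}(1-b_{j+1})\big(\|p_j\|^2+\|q_j\|^2-\ip{p_j}{q_j}\big)
+\sum_{j=1}^\ell\frac{b_j}2\|p_j+p_{j-1}\|^2\\
&+\big(\tfrac12\|p_\ell\|^2+\|q_\ell\|^2-\ip{p_\ell}{q_\ell}\big)-C\sqrt\eta\,S_\ell .
\end{align*}
We have $\|p\|^2+\|q\|^2-\ip pq\ge\frac14\|p+q\|^2$, and $1-b_{j+1}\ge1/\ell$ for $j<\ell$. By \eqref{eqn:rule}, the error term is at most $S_\ell/(8\ell)$ when $\kappa$ is small. Thus
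\[
\sum_{j=0}^\ell g_j\ge\frac{S_\ell}{8\ell}+\frac16\sum_{j=1}^\ell\|p_j+p_{j-1}\|^2+\frac14\|p_\ell\|^2 .
\]
To finish, note that $r(y_j)=\frac12(r_j+r_{j-1})+O(\|s_j\|^2)$ and $\sum_{j\le\ell}\|s_j\|^4\le C\eta S_\ell\le CS_\ell/\ell$. The last midpoint $y_{\ell+1}$ is covered by \eqref{eqn:plaingain}.
\end{proof}

\subsection{Accelerated rate of convergence}\label{subsec:rate}

It remains to show that the iterates do move. We do so for blocks of logarithmically many epochs. The paths in the proof need to return to height zero only at the two ends of a block, and this keeps logarithms out of the final rate.

\begin{prop}\label{prop:block}
Let $0<D\le2$, $L=(\kappa D)^{-1/2}$ and $K=\lceil\log L\rceil$. Any $K$ consecutive epochs with gaps in $[D/2,D]$ have at most $3LK$ steps in total. Together they increase the Rayleigh quotient by at least $c\kappa^2DK/L$.
\end{prop}

\begin{proof}
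For small $\kappa$ we have $L\ge3$ and $K\le L$. Number the epochs $0,\dots,K-1$. Let epoch $i$ run from time $k_i$ to time $k_{i+1}$ and have length $\ell_i$. By \eqref{eqn:rule}, $\ell_i+1\le3L$, which gives the step count.

If $\ell_i<L$, the epoch was ended by the test on $S$. In that case lemma \ref{lem:gain} shows that
\begin{equation}\label{eqn:short}
\lambda(x_{k_{i+1}})-\lambda(x_{k_i})\ge c\kappa^2D/\ell_i .
\end{equation}
This proves the proposition if some $\ell_i=1$, so assume that all $\ell_i\ge2$. Put $\rho_i=\min\{1,\ell_i/L\}$. Since $z\ge\log z$, it suffices by \eqref{eqn:short} to prove
\begin{equation}\label{eqn:goal}
\sum_{i=0}^{K-1}\log(1/\rho_i)\ge K .
\end{equation}
The step before time $k_0$, if there is one, is plain. So \eqref{eqn:pos} gives
\begin{equation}\label{eqn:Mupper}
M(k_0,k_K)=\zeta_{k_0}R_{k_K,k_0-1}\le4\sqrt d .
\end{equation}
All path weights are nonnegative, so any subfamily of paths bounds $M(k_0,k_K)$ from below.

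\emph{The family of paths.} Let $2^{\nu(i)}$ be the largest power of two dividing $i$. Set $H_0=H_K=0$ and
\[
H_i=\Big\lfloor\tfrac1{16}\min\{\ell_{i-1},\,\ell_i,\,4^{-\nu(i)}L\}\Big\rfloor\qquad(0<i<K).
\]
At each time $k_i$, choose any integer height in $[H_i,2H_i]$. Consider epoch $i$, with length $\ell=\ell_i$ and chosen end heights $a$ and $b$. Note that $a+b\le\ell/4$.

Make the closing step flat. Among the other $\ell$ steps, choose a set of non-flat steps whose size $z$ exceeds $\ell/4$ and has the parity of $a+b$. There are at least $2^{\ell-2}$ such sets. Indeed, at least half of the subsets of the first $\ell-1$ steps have size at least $\lceil(\ell-1)/2\rceil>\ell/4$, and the remaining step can be used to fix the parity.

Next choose integers $a'\in[0,H_i]$ and $b'\in[0,H_{i+1}]$. Along its non-flat steps, let the path descend from $a$ to $a'$, ascend to $a'+b'+(z-a-b)/2$, descend to $b'$, and ascend to $b$. This uses exactly $z$ steps. The middle height exceeds both $a'$ and $b'$, so different choices give different paths. Exactly one peak has both of its steps in the epoch.

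\emph{The factors $Q$.} By lemma \ref{lem:epoch}, the iterates travel a distance at most $(CL\kappa^2D)^{1/2}=(C\kappa/L)^{1/2}$ in each epoch. Since $K^2\le CL$, they travel a distance at most one in the whole block. So \eqref{eqn:Q} applies to every arc $(t,t')$.

At most $3LK$ arcs lie within a single epoch, and each has $\|x_t-x_{t'}\|^2\le C\kappa/L$. Any other arc satisfies $t<k_i\le t'$ for some $0<i<K$. Assign it to such an index $i$ with the largest $\nu(i)$. The arc cannot pass over the boundaries with indices $i\pm2^{\nu(i)}$, because these have larger $\nu$ or are not interior to the block. Hence $\|x_t-x_{t'}\|^2\le C4^{\nu(i)}\kappa/L$. The number of arcs assigned to $i$ is at most the height at time $k_i$, which is at most $4^{-\nu(i)}L$. It follows that, for every path in the family,
\[
\prod_{\text{arcs }(t,t')}Q_{t't}\ge e^{-C\kappa K}.
\]

\emph{The remaining factors.} By proposition \ref{prop:pos}, the other factors in epoch $i$ multiply to at least $c\,2^{-\ell_i}D/L$. For fixed end heights, we constructed at least $2^{\ell_i-2}(H_i+1)(H_{i+1}+1)$ paths through that epoch. There are also $H_i+1$ choices of height at time $k_i$. Therefore
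\[
M(k_0,k_K)\ge(cD/L)^K\prod_{i=1}^{K-1}(H_i+1)^3 .
\]
Now $H_i+1\ge L\rho_{i-1}\rho_i4^{-\nu(i)}/16$ and $\sum_{0<i<K}\nu(i)\le K$. Using $DL^2=1/\kappa$ and $L\le e^K$, we obtain
\[
M(k_0,k_K)\ge(cDL^2)^KL^{-3}\prod_{i=0}^{K-1}\rho_i^6\ge(c/\kappa)^K\prod_{i=0}^{K-1}\rho_i^6 .
\]
Comparison with \eqref{eqn:Mupper} gives $\sum_i\log(1/\rho_i)\ge\frac K6\log(c/\kappa)$. This proves \eqref{eqn:goal} when $\kappa_0$ is small enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $m\ge3$ there are $\kappa_0,C>0$ with the following property. Fix $0<\kappa\le\kappa_0$ and $k\ge1$. Run algorithm \ref{alg:res} on a Gaussian tensor from an independent unit vector $x_0$. Then, with probability tending to one as $n\to\infty$,
\[
2-\lambda(x_k)\le\frac{C}{\kappa^3k},
\]
and one of the normalized midpoints $y=y_j$ with $k/2<j\le k$ satisfies
\[
2-\lambda(y)\le\frac{C}{\kappa^3k},\qquad \|\A y^{m-1}-\lambda(y)y\|\le\frac C{\kappa^{3/2}k}.
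\]
\end{theorem}

\begin{proof}
We first work in the limit model. By lemma \ref{lem:gain}, the epochs with gaps in $(D/2,D]$ are consecutive. Together they increase $\lambda$ by at most $D$, since $\lambda<2$. Divide them into blocks of $K$ epochs. By proposition \ref{prop:block}, there are at most $CL/(\kappa^2K)$ complete blocks, and there is at most one incomplete block. These epochs therefore have at most
\[
CL^2/\kappa^2+3LK\le C/(\kappa^3D)
\]
steps. Summing over $D=2,1,\frac12,\dots$ shows that the epochs with gap at least $\Delta$ have at most $C/(\kappa^3\Delta)$ steps in total. Hence the epoch that produces $x_j$ has gap $\Delta\le C/(\kappa^3j)$.

By lemma \ref{lem:epoch}, or by \eqref{eqn:plaingain} if that epoch has length one, the quantities $2-\lambda(x_{j-1})$, $2-\lambda(x_j)$ and $\|x_j-x_{j-1}\|^2$ are at most $C\Delta$. Taylor's formula then gives $2-\lambda(y_j)\le C\Delta$. This proves both bounds on the Rayleigh quotient.

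Next, sum lemma \ref{lem:gain} over all epochs from the one that produces $x_{\lfloor k/2\rfloor+1}$ onwards. This gives $\sum_{j>k/2}\|r(y_j)\|^2\le C/(\kappa^3k)$. There are at least $k/2$ indices in $(k/2,k]$, so one of them satisfies the residual bound.

It remains to pass to finite $n$. Consider any sequence of tensors for which the supremum in \eqref{eqn:approx} tends to zero. Every subsequence has a further subsequence along which the restart decisions up to time $k$ are constant. By induction on the step, the iterates then converge to a run in the limit model. Here we use that the limiting vectors $u_j$ are nonzero, and that equalities in the tests may be resolved either way. The Rayleigh quotients and residuals converge as well. So the stated bounds hold, with $C$ doubled, whenever the supremum in \eqref{eqn:approx} is small enough. That event has probability tending to one.
\end{proof}

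Selecting the midpoint with the smallest residual costs at most $k$ further products.

\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary methods}

\begin{theorem}\label{thm:all}
Fix $m\ge3$ and $k\ge0$. Suppose that an algorithm, possibly randomized, accesses a Gaussian tensor only through $k$ adaptively chosen products $\A z^{m-1}$, and returns a unit vector $x$. Then, as $n\to\infty$,
\[
|\A x^m|\le2-\frac{m-2}{m(k+1)}+o(1).
\]
\end{theorem}

\begin{proof}
Let $z_0,\dots,z_{k-1}$ be the queries, and let $z_k=x$. Define
\[
V_j=V_{j-1}+\A\Sym^d(V_{j-1})+\spn\{z_j\}.
\]
The vector $z_j$ depends only on the random seed and on the products at $z_0,\dots,z_{j-1}\in V_{j-1}$. So lemma \ref{lem:gauss} applies. With $a_j=\|\Pi_jx\|^2$, formula \eqref{eqn:layers} and the Cauchy--Schwarz inequality give $|\A x^m|\le\Phi(a)+o(1)$. Now apply lemma \ref{lem:Phi} with $J=k$.
\end{proof}

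The theorem covers extrapolation of any depth, including Anderson acceleration. In this regime, none of these methods improves on the distance to the threshold achieved by algorithm \ref{alg:res} by more than a constant factor.

\begin{remark}\label{rem:amp}
The order $1/k$ is also attained by a discretization of incremental message passing \cite{AMS21}. In the limit model, start from $z_{-1}=0$ and $z_0=x_0$, and let $z_{j+1}-z_j$ be the unit vector along $h(z_j)-h(z_{j-1})$. Then equality holds in \eqref{eqn:Phi} for $z_k/\|z_k\|$, and $\Phi(a)\ge m\int_0^{k/(k+1)}\varphi=2(k/(k+1))^{m/2}$. That scheme recovers $h$ from $F$ by subtracting the memory term in \eqref{eqn:memory}, with coefficients computed from the Gaussian model. Theorem \ref{thm:main} shows that the power method reaches the same order with one-step extrapolation in place of this correction.
\end{remark}

\subsection{Shifts without extrapolation}

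\begin{prop}\label{prop:shift}
Fix $m\ge3$ and $k\ge1$, and start from a unit vector independent of the Gaussian tensor. With high probability, for all shifts $\alpha_0,\dots,\alpha_{k-1}\ge0$ simultaneously, iteration \eqref{eqn:iter} with $\gamma_t\equiv0$ satisfies
\[
\frac1k\sum_{t=0}^{k-1}\big(2-\lambda(x_t)\big)\ge c\,k^{-2/3}.
\]
\end{prop}

\begin{proof}
In the limit model, the iteration is \eqref{eqn:general} with $\sigma_t=\alpha_t$ and $N=0$. So lemma \ref{lem:paths} applies. Write $\Delta_t=2-\lambda(x_t)$ and $T_k=\sum_{t<k}\Delta_t$, noting that $T_k\ge\Delta_0=2$. Taking inner products of \eqref{eqn:general} with $x_t$ and with $h_t$ gives $\zeta_{t+1}\ge\max\{\alpha_t+\lambda(x_t),d^{-1/2}\}$. Hence
\begin{equation}\label{eqn:ratio}
(\alpha_t+2)/\zeta_{t+1}\le1+\sqrt d\,\Delta_t .
\end{equation}

For a unit vector $x$, we have $\|\pi_{j+1}h(x)\|^2=(a_j^d-a_{j-1}^d)/d\le\|\pi_jx\|^2$. Therefore
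\[
\|\pi_0x_k\|=R_{k,-1},\qquad\|\pi_{j+1}x_k\|\le\sum_{0\le i<k}R_{ki}\|\pi_jx_i\| .
\]
Iterate this inequality and bound every factor $Q$ by one. A path that ends at height $j+1$ splits uniquely at its last up step from height $j$. So $\|\pi_jx_k\|$ is at most the total weight of the paths on $[0,k]$ from height $0$ to height $j$, where step $t$ has weight $\alpha_t/\zeta_{t+1}$ if flat and $1/\zeta_{t+1}$ otherwise.

Let $X$ be a sum of $k$ independent steps, of which step $t$ takes each of the values $\pm1$ with probability $1/(\alpha_t+2)$ and is zero otherwise. By \eqref{eqn:ratio} and Hoeffding's inequality,
\[
\|x_k-\Pi_Jx_k\|\le e^{\sqrt d\,T_k}\,\mathbb P(X>J)\le\exp\big(\sqrt d\,T_k-J^2/(2k)\big).
\]
Thus $\|\Pi_Jx_k\|^2\ge\frac12$ for some $J\le C\sqrt{kT_k}$. Lemma \ref{lem:Phi}, applied at the index $\min\{J,k\}$, gives $\Delta_k\ge c(kT_k)^{-1/2}$. It follows that $T_{k+1}^{3/2}-T_k^{3/2}\ge ck^{-1/2}$ for every $k\ge1$, and summation gives $T_k\ge ck^{1/3}$.

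By \eqref{eqn:ratio}, the ratios $\zeta_{t+1}/(\alpha_t+2)$ are bounded below. So \eqref{eqn:approx} implies that the iterates converge to those of the limit model uniformly in the shifts. Halving $c$ completes the proof.
\end{proof}

Because the bound is simultaneous in the shifts, it includes the adaptive shifts of \cite{KM14} in the convex case. For algorithm \ref{alg:res} with fixed $\kappa\le\kappa_0$, the same average is of order at most $(\log k)/k$.

\section{Conclusion}\label{sec:conclusion}

We analyzed the extrapolated shifted power method from a random start, on Gaussian tensors of order at least three and in the limit of large dimension. With shift $2$ and suitable restarts, it approaches the threshold at rate $1/k$. No method based on tensor-vector products has a better order, and nonnegative shifts alone cannot give a rate $o(k^{-2/3})$. This acceleration takes place entirely outside the regime covered by the local theory.

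Several questions remain. The positivity argument uses the shift $\alpha=2$ and does not cover the larger shifts that guarantee convexity for every tensor. We have not optimized the tolerance $\kappa_0$ or tested it numerically, and the results do not address iteration counts that grow with $n$. We also do not know whether restarts are necessary, or what the optimal exponent is when only the residual must be small.

\end{document}
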